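\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools, hyperref, enumitem}
\usepackage[paper=a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\alp}{\operatorname{alph}}
\newcommand{\leql}{{\leqslant\!\ell}}
\newcommand{\To}{\Rightarrow}
\newcommand{\mto}{\rightsquigarrow}
\newcommand{\myqed}{\hfill $\blacktriangle$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Confusability under bounded tandem duplications]
{On Deciding the Confusability of Strings Evolving Under Tandem Duplications of Bounded Length}
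\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94B25, 94A40, 68R15, 68Q42, 20F10.}
\keywords{Tandem duplication, DNA storage, zero-error code, confusability, decidability, word problem.}

\begin{abstract}
Two $q$-ary strings are confusable if they can evolve into the same string under tandem duplications of length $\leql$. This property is known to be decidable for $\ell\le3$, and Chee, Chrisnata, Kiah and Nguyen conjectured that it is undecidable for $\ell>3$. We disprove the conjecture. If $q\le4$ (which includes the DNA alphabet), or $\ell\le9$, or $\ell\ge2^q+q$, then confusable strings have a common descendant of length linear in theirs, so confusability is decidable. For arbitrary $q$ and $\ell$, we show that confusability is decidable if and only if the word problem is solvable in each of finitely many finitely presented groups. These groups are free in the ranges above, but not always: for some $q$ and $\ell$, the shortest common descendant can have at least quadratic length. Decidability outside the three ranges remains open.
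\end{abstract}

\maketitle

\section{Introduction}

Information stored in the DNA of a living organism is exposed to tandem duplications, which insert a copy of a substring next to the original. A code corrects any number of these mutations exactly when no two of its codewords can evolve into the same string. For duplications of length at most $3$, every string has a unique root \cite{jain2}, and this has led to a linear-time test of confusability \cite{chee} and to the determination of the zero-error capacity by Kova\v{c}evi\'c \cite{kov}. For duplications of length $\leql$ with $\ell\ge4$, roots are not unique, and it was pointed out in \cite{kov} that the analysis of confusability may then need different methods. The descendants of a string form a context-free language which is in general not regular (see \cite{leupold, jain}), and disjointness of context-free languages is undecidable in general. Chee, Chrisnata, Kiah and Nguyen \cite{chee} conjectured that confusability is undecidable for $\ell>3$. If this were so, no algorithm could check whether a given set of strings is a code.

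We prove that confusability is decidable for every $\ell$ when $q\le4$, for every alphabet size $q$ when $\ell\le9$, and whenever $\ell\ge2^q+q$. In all these cases, two confusable strings have a common descendant of linear length (Theorem~\ref{thm:main}). This rests on a result valid for all $q$ and $\ell$: confusability is decidable if and only if certain finitely presented groups $G(k,\ell)$, $k\le\min\{q,\ell\}$, have solvable word problem (Theorem~\ref{thm:reduction}). We also show that the linear bound fails for some $q$ and $\ell$ (Theorem~\ref{thm:quadratic}). We do not settle decidability for $q\ge5$ and $10\le\ell<2^q+q$.

The invariants we use come from semigroup theory. The description of a string by its head and tail is due to Green and Rees \cite{green}. Reading a string as a path, and obtaining a group from the cycles of the underlying graph, follows the work of Ka\v{d}ourek and Pol\'ak \cite{kp} and do Lago \cite{dolago} on free Burnside semigroups. Such invariants cannot decide confusability by themselves, because confusability is not transitive. As explained in \cite{kov}, a short duplication can break up a substring that a longer duplication would need; see \cite{thesis} for a study of confluence in related rewriting systems. The main work of this paper is to control this effect for every $\ell$ (Section~\ref{sec:short}).

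\subsection{Model description}

Let $\A_q=\{0,\dots,q-1\}$ and fix $\ell\ge1$. A \emph{duplication} transforms a string $pus$ into $puus$, where $1\le|u|\le\ell$. The \emph{$(\leql)$-tandem-duplication channel} applies any finite number of duplications to its input. We write $x\To z$, and call $z$ a \emph{descendant} of $x$, if $z$ is a possible output for the input $x$. Strings are \emph{equivalent}, written $x\sim y$, if one can be turned into the other by duplications and their inverses. The \emph{content} $\alp(x)$ is the set of symbols occurring in $x$. Constants in $O(\cdot)$ depend only on $\ell$.

\subsection{Confusable strings and error-free communication}

Two strings are \emph{confusable} if they have a common descendant. A \emph{zero-error code} is a set of pairwise non-confusable strings. The \emph{confusability problem} for $(q,\ell)$ asks whether two given strings in $\A_q^*$ are confusable. Confusable strings are equivalent, but the converse fails. For $\ell=3$, the strings $012012$ and $0112$ both descend from $012$, yet no descendant of the second has a $2$ before a $0$.

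\section{Windows and duplication groups}

The \emph{head} of a nonempty string is its shortest prefix with the same content, and the \emph{tail} is its shortest such suffix. Let $\varphi(w)$ and $\lambda(w)$ list the symbols of $w$ in the order of their first and last occurrences, respectively.

\begin{lemma}\label{lem:ends}
If $w\sim w'$, then $\alp(w)=\alp(w')$. For each symbol $a$ in this set, the prefixes of $w$ and $w'$ preceding the first $a$ are equivalent, and so are the suffixes following the last $a$.
\end{lemma}
\begin{proof}
A duplication either takes place inside such a prefix or suffix, or leaves it unchanged.
\end{proof}

In particular, equivalent strings have the same $\varphi$ and $\lambda$. Their heads have the form $Pb$, $P'b$ with $P\sim P'$, and similarly for their tails.

A \emph{$T$-window} of a string is an occurrence of a substring with content $T$ whose first and last symbols each occur in it only once. Equivalently, it is a minimal substring with content $T$. No $T$-window contains another, so the $T$-windows are ordered from left to right.

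\begin{lemma}\label{lem:windows}
Let $w=pus$ and $w'=puus$.
\begin{enumerate}[label=(\alph*)]
\item If $T\not\subseteq\alp(u)$, the $T$-windows of $w$ and $w'$ are in order-preserving bijection. A window beginning in $u$ corresponds to one beginning in the second copy, and a window ending in $u$ to one ending in the first copy.
\item If $T\subseteq\alp(u)$, then $w'$ has at least as many $T$-windows as $w$, and strictly more if $T=\alp(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No $T$-window lies inside $uu$. So a $T$-window of $w'$ cannot begin in the first copy, since its first symbol would recur in the second. Likewise it cannot end in the second copy. The stated correspondence leaves each window unchanged as a string, or doubles $u$ strictly inside it, and hence is a bijection.

(b) Every $T$-window of $w$ lies in $pu$ or in $us$. Those lying in $u$ appear twice in $w'$.
\end{proof}

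Now fix a set $S$ of $k$ symbols, $1\le k\le\ell$, and consider strings with content $S$. A \emph{window} means an $S$-window, and a window of length $k$ is a \emph{permutation}. A \emph{segment} is a substring running from the beginning of a window to the end of the same or a later window. A \emph{piece} is a segment, a prefix ending with a window, or a suffix beginning with a window. The segment spanned by two consecutive windows is a \emph{link}. The links are exactly the strings $aWa$ with $\alp(W)=S\setminus\{a\}$.

A duplication of $u$ is \emph{major} if $\alp(u)=S$, and \emph{minor} otherwise. By Lemma~\ref{lem:windows}(a), a minor duplication either leaves a piece unchanged or takes place inside it. In the latter case, if the piece is a segment, $u$ avoids its first and last positions. We write $\sigma\mto\sigma'$ if the segment $\sigma'$ arises from $\sigma$ by minor duplications that avoid the first and last positions. For a major duplication, choose a window $v$ in $u$, write $u=u_1vu_2$, and put $\tau=u_2u_1$. The duplication then takes the form
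\begin{equation}\label{eq:major}
 p\,v\,s\ \longrightarrow\ p\,v\tau v\,s,\qquad |v\tau|\le\ell .
\end{equation}

We define a two-dimensional complex $K$. Its vertices and directed edges are the classes of windows and of links, regarded as strings, under the equivalence generated by $\mto$. Thus $aWa$ and $aW'a$ give the same edge exactly when $W\sim W'$. A link leads from its first window to its second, so each string $w$ with content $S$ traces a path $[w]$. If $\alp(u)=S$ and $|u|\le\ell$, one period of $\cdots uuu\cdots$ traces a closed path. We attach one \emph{cell} along each closed path obtained in this way, disregarding its starting point, and call $u$ a \emph{label} of the cell.

A minor duplication does not change $[w]$, and \eqref{eq:major} inserts the boundary of the cell labelled $v\tau$. Hence \emph{equivalent strings trace homotopic paths}. (Homotopies always fix the endpoints.) The \emph{position} of a window in $w$ is the homotopy class of the part of $[w]$ leading up to it. Positions are preserved by the bijection of Lemma~\ref{lem:windows}(a). Moreover, under any duplication $pus\to puus$, the windows of the prefix $pu$ and of the suffix $us$ keep their positions.

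A window is \emph{short} if its length is at most $\ell$, and a link is \emph{short} if its length is at most $\ell+1$. The classes of short windows and links, together with all cells, form a finite subcomplex $K^0$. Since $K$ has no other cells, paths in $K^0$ that are homotopic in $K$ are homotopic in $K^0$. The \emph{duplication group} $G(k,\ell)$ is the fundamental group of $K^0$ based at a permutation. It is finitely presented, and by symmetry it depends only on $k$ and $\ell$.

\begin{example}\label{ex:small}
For $k=1,2$, the graph of $K$ is a single cycle and bounds a cell. Let $k=3$. The vertices are the six permutations $abc$, and the edges are $abca$, leading to $bca$, and $abcba$, leading to $cba$. The labels $abc$ fill two triangles. For $\ell\ge4$, the labels $abcb$ make the other six edges inverse in pairs. We get a triangular prism with its three square faces missing, so $G(3,4)$ is free of rank two. For $\ell\ge6$, the labels $abcacb$ fill the squares, and $K=K^0$ is simply connected.
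\myqed
\end{example}

\section{Confusability of strings with short windows}

In this section we show that homotopy implies confusability for strings whose windows and links are short, or once were. The first lemma is the step used in \cite[proof of Thm~4]{jain} to generate substrings. Its mirror image holds as well.

\begin{lemma}\label{lem:extend}
If every symbol of $\tau$ has an earlier occurrence in $p\tau$ at distance at most $\ell$, then $p\To p\tau g$ for some $g$ with $|g|\le\ell|\tau|$.
\end{lemma}
\begin{proof}
To place $a$ after $p$, duplicate the suffix of $p$ that begins with its last $a$. Repeat with $pa$ in place of $p$.
\end{proof}

A segment is \emph{dense} if all its windows and links are short. Examples are $v\tau v$ with $|v\tau|\le\ell$, and $v\lambda(v)$ and $\varphi(v)v$ for a short window $v$. In each of these, consecutive occurrences of a symbol are at distance at most $\ell$. A segment $\sigma$ is \emph{soft} if $\sigma_0\mto\sigma$ for some dense $\sigma_0$.

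\begin{lemma}\label{lem:soft}
Soft segments remain soft under $\mto$, under passage to a subsegment, and under the replacement \eqref{eq:major}. Consequently, every segment of a descendant of a soft segment is soft.
\end{lemma}
\begin{proof}
The first two claims follow from the definition and Lemma~\ref{lem:windows}(a). Let $p_0v_0s_0\mto pvs$, where the first segment is dense and the window $v_0$ corresponds to $v$. Then $p_0v_0\mto pv$, $v_0s_0\mto vs$ and $|v_0|\le|v|$. So $p_0v_0\tau v_0s_0$ is dense, and $p_0v_0\tau v_0s_0\mto pv\tau vs$.
\end{proof}

Let $v,v'$ be short windows, regarded as strings. A \emph{route} from $v$ to $v'$ is a segment beginning with $v$ and ending with $v'$. Routes are composed by merging the shared window, $(pv')\circ(v's)=pv's$, and $v$ is the identity route at $v$. When we speak of descendants of routes, we mean routes with the same two ends. This relation is compatible with composition. A route $w$ from $v$ to $v'$ is \emph{invertible} if there is a route $h$, called an inverse, such that
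\[
 v\To w\circ h\qquad\text{and}\qquad v'\To h\circ w .
\]
Compositions, descendants and inverses of invertible routes are invertible.

\begin{lemma}\label{lem:inverse}
Every dense route $w$ has an inverse of length $O(|w|)$. Any two descendants of an invertible route have a common descendant.
\end{lemma}
\begin{proof}
Let $w$ be dense, from $v$ to $v'$. Each symbol after the first window has an earlier occurrence within the same link. So Lemma~\ref{lem:extend} gives $v\To vv\To wgv=w\circ h_1$. Symmetrically, $v'\To h_2\circ w$. Then $h_2\circ w\circ h_1$ descends from both $h_1$ and $h_2$, and is an inverse.

If $w$ has an inverse $h$ and descendants $z_1,z_2$, then $z_1\To z_1\circ h\circ w$ and $z_2\To w\circ h\circ z_2$. Both right-hand sides have the descendant $z_1\circ h\circ z_2$.
\end{proof}

Having a common descendant is therefore an equivalence relation on invertible routes, and its classes form a groupoid. Let $\G$ be the subgroupoid generated by the short links. It contains the classes of all dense routes. It also contains those of all soft routes between permutations, because a permutation arises under $\mto$ only from itself. For the same reason, compositions of soft routes between permutations are soft.

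\begin{proposition}\label{prop:homotopy}
\begin{enumerate}[label=(\alph*)]
\item Two elements of $\G$ with the same ends are equal if and only if their paths are homotopic. Taking paths identifies the group of $\G$ at a permutation with $G(k,\ell)$.
\item Let $W,W'$ have content $S$, only short windows and links, and homotopic paths. Let their heads be $Pb,P'b$ and their tails $aQ,aQ'$, with $P\sim P'$ and $Q\sim Q'$. Then $W\To PbRaQ$ and $W'\To P'bRaQ'$ for one and the same string $R$.
\item Equivalent strings with content $S$ and length at most $\ell$ are confusable.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $k$, assuming (c) for smaller contents. For the empty content, (c) is trivial.

(a) Taking paths gives a functor $\Pi$ from $\G$ to the fundamental groupoid of $K^0$. For a short window $v$, let $\iota_v\in\G$ be the route $\varphi(v)v$. For a short link $e$ from $v$ to $v'$, put
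\[
 \Psi(e)=\iota_v\circ e\circ\iota_{v'}^{-1}
 =\big(\varphi(v)\,e\,\lambda(v')\big)\circ\big(\varphi(v')\,v'\lambda(v')\big)^{-1}.
\]
If two short links give the same edge, their interiors are confusable by the induction hypothesis. The same holds for two short windows giving the same vertex. The second expression thus shows that $\Psi(e)$ depends only on the edge.

If $|v\tau|\le\ell$, then $v\To v\tau g$ by Lemma~\ref{lem:extend}, and hence
\[
 v\To vv\To v\tau gv\To v\tau v\tau gv,\qquad v\tau v\To v\tau vv\To v\tau v\tau gv .
\]
So $\Psi$ sends cell boundaries to identities, and it defines a functor on the fundamental groupoid of $K^0$. For $w\in\G$ from $v$ to $v'$ we have $\Psi\Pi(w)=\iota_v\circ w\circ\iota_{v'}^{-1}$, so $\Pi$ is faithful. The path $[\iota_v]$ depends only on the class of $v$, and it is null-homotopic when $v$ is a permutation. Therefore $\Pi\Psi$ fixes every loop at a permutation, which proves (a).

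(b) Let $v$ and $v'$ be the first and last windows of $W$. Duplicate $v$, so that the head and tail become disjoint. Then use Lemma~\ref{lem:extend} to place $\lambda(v)$ after the head and $\varphi(v')$ before the tail. This gives $W\To PbR_1aQ$, where $R_1$ is a route from $\lambda(v)$ to $\varphi(v')$. It is soft by Lemma~\ref{lem:soft}, and $[W]$ is homotopic to $[v\lambda(v)]\,[R_1]\,[\varphi(v')v']$. The same construction for $W'$ gives a route $R_2$, with the same outer two paths. So $R_1$ and $R_2$ are homotopic, and by (a) they have a common descendant $R$.

(c) Apply (b), and then the induction hypothesis to $P,P'$ and to $Q,Q'$.
\end{proof}

\begin{lemma}\label{lem:f}
There is a superadditive function $f$, with $f(n)\ge n$, that has the following property. Any two homotopic soft routes between the same permutations, having at most $n$ windows in total, have a common descendant with at most $f(n)$ windows. We can take $f$ computable if $G(k,\ell)$ has solvable word problem, and linear if $G(k,\ell)$ is free.
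\end{lemma}
\begin{proof}
Let $U,U'$ be the routes. They descend from dense routes $w,w'$ of length $O(n)$, which have inverses $h,h'$ of length $O(n)$ and a common descendant $J$. Both
\[
 U\To U\circ h\circ w\circ h'\circ w'\qquad\text{and}\qquad U'\To w\circ h\circ w'\circ h'\circ U'
\]
can be continued to $U\circ h\circ J\circ h'\circ U'$. It remains to bound $|J|$. For each $n$ there are finitely many pairs $w,w'$. If the word problem is solvable, we can list the homotopic pairs and find a $J$ for each by search.

If $G(k,\ell)$ is free, then $\G$ is a free groupoid, since every object is joined to a permutation. Fix routes representing a basis, and an inverse for each. For each short link, fix a word in these routes and their inverses that represents it, and a common descendant of the link and the word. Substituting link by link, we get words $b,b'$ and routes $z,z'$, all of length $O(n)$, with $w,b\To z$ and $w',b'\To z'$. Let $\bar b$ be the formal inverse of $b$. The words $\bar b\circ b'$ and $b\circ\bar b$ are freely trivial, so they descend from identity routes by inserting inverse pairs. Hence $w\To w\circ\bar b\circ b'$ and $w'\To b\circ\bar b\circ w'$, and we can take $J=z\circ\bar b\circ z'$.

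Finally, replace the bound $f(n)$ so obtained by $n\max_{j\le n}\lceil f(j)/j\rceil$, which is superadditive.
\end{proof}

\section{Shortening a common descendant}\label{sec:short}

We now turn to arbitrary strings. The idea is to cut out the parts of a common descendant that both strings have created by major duplications, and to rebuild them using Lemma~\ref{lem:f}. We will do this inside longer strings, where other duplications may copy a prefix or a suffix of the substring being rebuilt. Conditions (i) and (ii) below keep those duplications available.

\begin{proposition}\label{prop:surgery}
Let $X=X_0,X_1,\dots,X_N=Z$ and $Y=Y_0,Y_1,\dots,Y_{N'}=Z$ be strings with content $S$, each obtained from its predecessor by at most one duplication. Suppose that $X$ and $Y$ have $m$ windows in total, and that $r$ terms of the two sequences are marked. Then there are strings with
\[
 X\To X_0^*\To\cdots\To X_N^*\To Z^*,\qquad Y\To Y_0^*\To\cdots\To Y_{N'}^*\To Z^*
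\]
such that:
\begin{enumerate}[label=(\roman*)]
\item each starred string has the same head and tail as its unstarred counterpart;
\item if $X_t$ is marked, its prefixes and suffixes of length at most $\ell$ are prefixes and suffixes, respectively, of $X_t^*$, and likewise for $Y_t$;
\item $Z^*$ has at most $f(O(m+r))$ windows.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: holes and blocks.}
Give each window of $X_{t+1}$ a parent in $X_t$. For a minor duplication, use Lemma~\ref{lem:windows}(a). For a major one, written as in \eqref{eq:major}, the windows inside $v\tau v$ have parent $v$, and every other window comes from itself. By iterating, each window of $Z$ gets an \emph{$X$-origin} in $X$, and this map preserves order. Define $Y$-origins in the same way.

If two distinct windows of $Z$ have the same $X$-origin, then this origin is short and the segment they span is soft. Indeed, the offspring of the origin is a single window until \eqref{eq:major} is applied to it. It is short at that moment, and from then on the offspring spans a soft segment by Lemma~\ref{lem:soft}.

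Group the windows of $Z$ by their pair of origins. The groups are intervals, and there are fewer than $m$ of them. A group with at least two windows is a \emph{hole}. If there are no holes, the unstarred strings already satisfy the proposition. Otherwise, let $\omega_j$ and $\omega_j'$ be the first and last windows of the $j$-th hole, $1\le j\le p$. The \emph{blocks} are the following pieces of $Z$: the prefix ending with $\omega_1$, the segments from $\omega_j'$ to $\omega_{j+1}$, and the suffix beginning with $\omega_p'$. They have at most $2m$ windows in total.

An inner block is \emph{$X$-created} if its two end windows have the same $X$-origin, and \emph{$Y$-created} if they have the same $Y$-origin. Such blocks are soft. All other blocks, including the first and last, are \emph{common}.

\emph{Step 2: a new evolution of $X$.}
Let $B^0,\dots,B^s$ be the blocks that are not $X$-created. The windows $\omega_j,\omega_j'$ delimiting them are their \emph{cut ends}. Let $B_t^i$ be the piece of $X_t$ delimited by the ancestors of the cut ends of $B^i$; these ancestors are also called cut ends. The two cut ends of an inner piece are distinct at all times. We construct successive descendants of $X$ of the form
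\begin{equation}\label{eq:shadow}
 B_t^0\,g_t^1\,B_t^1\cdots g_t^s\,B_t^s .
\end{equation}
The segment of \eqref{eq:shadow} from the right cut end of $B_t^{i-1}$ to the left cut end of $B_t^i$ is a \emph{joint}. We maintain two properties:
\begin{enumerate}[label=(\Roman*)]
\item every joint is soft;
\item every window of a piece $B_t^i$ has the same position in \eqref{eq:shadow} as in $X_t$.
\end{enumerate}

In $X$, consecutive pieces overlap in a short window. Duplicating these $s$ windows gives \eqref{eq:shadow} for $t=0$, with all $g_0^i$ empty, and both properties hold.

To \emph{extend} a short cut end means to apply Lemma~\ref{lem:extend} to it, on the side of its joint. This leaves the pieces unchanged and replaces the joint by a descendant, so it preserves (I) and (II). We only extend by strings of length at most $\ell$, so each extension adds $O(1)$ symbols.

If the step from $X_t$ to $X_{t+1}$ is minor, perform it in each piece that it changes. If it is a major duplication of $u$, written as in \eqref{eq:major}, then only pieces having $v$ as a window can change. Treat each piece that changes as follows.
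\begin{itemize}[leftmargin=0.6cm]
\item If $v$ is its right cut end, then $B_{t+1}^i$ is $B_t^i$ followed by a prefix of $\tau v$. Extend $v$ by this prefix. The new joint is a segment of a descendant of the old one. A left cut end is treated symmetrically.
\item If $v$ is not a cut end, then $B_{t+1}^i$ arises by replacing $v$ with $v\tau v$. If $u$ reaches beyond a cut end, that cut end lies inside $u$ and so is short; extend it by the missing symbols of $u$. Now duplicate $u$. This makes the required replacement and does not alter the joints.
\end{itemize}
Property (I) is preserved by Lemma~\ref{lem:soft}. In each case, $B_{t+1}^i$ contains a window that has kept its position in both strings. The two copies of $B_{t+1}^i$ are the same string, so (II) follows for all its windows. A piece gains a window whenever a major step changes it, so this happens at most $2m$ times in total.

We make two further kinds of extension. First, if $X_t$ is marked and $|B_t^0|<\ell$, extend the cut end of $B_t^0$ by the symbols that follow it in $X_t$, up to total length $\min\{\ell,|X_t|\}$. Do the same for $B_t^s$. The string reached at this point is $X_t^*$, and it satisfies (i) and (ii).

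Second, for each right cut end $v$, take the last time $t$ at which it is short. After forming $X_t^*$, extend $v$ by $\lambda(v)$. Extend each left cut end by $\varphi(v)$ in the same way. No later extension is made at such an end, because the cut end at the following time would again be short. Later minor duplications do not change its $\lambda$ or $\varphi$.

We finish with a string $X'=B^0R^1B^1\cdots R^sB^s$. Each $R^i$ is a soft route from $\lambda$ of the cut end preceding it to $\varphi$ of the cut end following it. The total length of the $R^i$ is $O(m+r)$. Construct $Y_t^*$ and $Y'$ in the same way.

\emph{Step 3: joining $X'$ and $Y'$.}
Both strings contain all common blocks. Let $U$ and $U'$ be their parts between two consecutive common blocks. These are routes between the same two permutations. The route $U$ is a composition of routes $R^i$ and routes $\varphi(\omega_j')\,B\,\lambda(\omega_{j+1})$, where $B$ is a $Y$-created block. As $B$ is soft, so is the latter route, and hence so is $U$. Similarly $U'$ is soft.

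By (II), the windows of the common blocks have the same positions in $X'$, $Z$ and $Y'$. Hence $U$ and $U'$ are homotopic. Replace every such pair by the common descendant given by Lemma~\ref{lem:f}, and call the result $Z^*$. It begins and ends with the same blocks as $Z$, so it satisfies (i). The strings $X'$ and $Y'$ have $O(m+r)$ windows, and (iii) follows by superadditivity.
\end{proof}

\begin{proposition}\label{prop:bound}
Suppose that $G(k,\ell)$ has solvable word problem for all $k\le\min\{q,\ell\}$. Then any two confusable strings $x,y\in\A_q^*$ have a common descendant whose length is bounded by a computable function of $n=|x|+|y|$. If all these groups are free, the bound is $O(n)$.
\end{proposition}
\begin{proof}
We may assume $n>0$. Let $f$ satisfy Lemma~\ref{lem:f} for all these $k$ at once. Let $n_k(z)$ be the total number of $T$-windows of $z$ with $|T|=k$. Then $n_k(z)\le|z|=n_1(z)$, since each position ends at most one such window. Choose a common descendant $z$ for which $(n_\ell(z),\dots,n_1(z))$ is lexicographically least, and fix evolutions of $x$ and $y$ into $z$. Put
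\[
 N_k=n+n_{k+1}(z)+\dots+n_{\ell+1}(z).
\]
Lemma~\ref{lem:windows} gives $n_{\ell+1}(z)=n_{\ell+1}(x)$, so $N_\ell\le2n$. It also shows that each evolution has at most $N_k$ duplications involving more than $k$ distinct symbols. We prove that
\begin{equation}\label{eq:level}
 n_k(z)\le f(O(N_k)).
\end{equation}
Applying this for $k=\ell,\dots,1$ gives the proposition.

An \emph{$S$-region} of a string is a maximal substring with content $S$. Each $S$-window lies in exactly one $S$-region. Consider all $S$-regions of $z$ with $|S|=k$. Each is determined by its right end. Unless it is a suffix, the next symbol ends a window with $k+1$ distinct symbols. So there are at most $N_k$ regions, and those of length less than $\ell$ contribute $O(N_k)$ to $n_k(z)$.

A region of length at least $\ell$ can be traced back through a duplication $pus\to puus$. If $\alp(u)\subseteq S$, then $uu$ lies inside the region or is disjoint from it. Otherwise, let $u_1$ and $u_2$ be the longest prefix and suffix of $u$ over $S$. Every $S$-region of $puus$ lying in neither $pu_1$ nor $u_2s$ has length less than $\ell$. Our region is therefore also a region of $pus$. It meets $u$ at most in its own suffix $u_1$ or its own prefix $u_2$. If that suffix or prefix has content $S$, \emph{mark} the region at this time. Note that distinct regions trace back to distinct regions.

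Trace a region $Z$ of $z$, with $|Z|\ge\ell$, back along the evolution of $x$ until its length drops below $\ell$ or $x$ is reached. Call the result $X$, and obtain $Y$ from the evolution of $y$ likewise. Apply Proposition~\ref{prop:surgery} to these two histories of $Z$. The starred strings can be substituted into the evolutions of $x$ and $y$. Indeed, a duplication that is not inside the region needs only a prefix or suffix of it, of length less than $\ell$. This is supplied by (i) if its content is not $S$, and by (ii) otherwise. Thus, replacing $Z$ by $Z^*$ in $z$ gives another common descendant.

The replacement does not change the number of $T$-windows for $T\not\subseteq S$. Such a window is not contained in $Z$. It can end in $Z$ only within the head, and begin in $Z$ only within the tail, and $Z^*$ has the same head, tail and content as $Z$. By the choice of $z$, the region $Z$ has at most as many $S$-windows as $Z^*$, that is, at most $f(O(m+r))$.

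Summed over all regions, the values of $m$ total at most $n+2\ell N_k$. A duplication marks at most two regions, and does so only if it involves more than $k$ distinct symbols. So the values of $r$ total at most $4N_k$. Superadditivity now gives \eqref{eq:level}.
\end{proof}

\section{Structure of the duplication groups}

Let $k\ge2$. For an edge $e$ with a shortest representative $aWa$, put $L(e)=|aW|$.

\begin{lemma}\label{lem:cells}
\begin{enumerate}[label=(\alph*)]
\item Let $aWa$ be a shortest representative of an edge $e$ of $K^0$. The cell labelled $aW$ passes through $e$ once. Every other cell through $e$ has a shortest label $aWa\tau$ with $\tau$ nonempty, and hence of length at least $L(e)+2$.
\item If a shortest label of a cell is $aW$ with $a\notin\alp(W)$, then the edge $e=[aWa]$ has $L(e)=|aW|$.
\item Let $\pi$ be a permutation. If a link $e$ from $v$ to $v'$ has length at most $\ell-k$, then $[\pi v][e]$ is homotopic to $[\pi v']$.
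\end{enumerate}
\end{lemma}
\begin{proof}
Up to rotation, a label of a cell through $e$ is $aW'$ or $aW'a\tau$ with $W'\sim W$. Replacing $W'$ by $W$, or the label $aWa$ by $aW$, changes the periodic string by minor duplications and their inverses. So it does not change the cell, and (a) and (b) follow. For (c), both $[\pi v][e][v'\pi]$ and $[\pi v'][v'\pi]$ bound cells, labelled $\pi e$ and $\pi v'$.
\end{proof}

By (a), an edge of $K^0$ with $L(e)\ge\ell-1$ lies on exactly one cell, and only once. Delete all such edges and their cells from $K^0$, and call what remains the \emph{core}. Each deleted cell can be collapsed through one of these edges. So $K^0$ is homotopy equivalent to the core with some edges added.

\begin{proposition}\label{prop:free}
The group $G(k,\ell)$ is free (possibly trivial) if $\ell<2k$, or $\ell\ge2^k+k$, or $k\le4$.
\end{proposition}
\begin{proof}
The groups with $k\le2$ are trivial by Example~\ref{ex:small}.

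\emph{The case $\ell<2k$.} Every label has a symbol occurring only once. By Lemma~\ref{lem:cells}(a) and (b), every cell passes once through an edge that otherwise lies only on cells with longer shortest labels. Removing the cells in order of decreasing shortest label collapses $K^0$ to a graph.

\emph{The case $\ell\ge2^k+k$.} We first note the following.
\begin{itemize}
\item[$(*)$] If $K=K^0$ is simply connected, then strings with content $S$, heads $Pb,P'b$ and tails $aQ,aQ'$ are equivalent whenever $P\sim P'$ and $Q\sim Q'$.
\end{itemize}
To see this, replace each string by a shortest equivalent one. Its windows and links are shortest in their classes, hence short, and Proposition~\ref{prop:homotopy}(b) applies.

Assume inductively that every string with $k-1$ distinct symbols is equivalent to one of length at most $2^k-2$. Then every edge is represented by a link of length at most $2^k\le\ell-k$. By Lemma~\ref{lem:cells}(c), $K=K^0$ is simply connected. By $(*)$, a string with content $S$ is equivalent to its head followed by its tail, and so to a string of length at most $2^{k+1}-2$. This completes the induction.

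\emph{The case $k\le4$.} By the first case and Example~\ref{ex:small}, only $k=4$ with $\ell\ge8$ remains. Below, $a,b,c,d$ are the four symbols in any order. The vertices are $abcd$ and $abcbd$. By $(*)$ for three symbols, an edge is determined by its ends. Up to renaming, there are nine strings of length at most $5$ with three distinct symbols and no substring $ss$ or $stst$. They give the nine types of edges with $L\le6$:
\[
\begin{array}{lll}
 \alpha:abcd\to bcda, & \beta:abcd\to cdba, & \gamma:abcd\to bcdca,\\
 \delta:abcbd\to cbda,\quad & \varepsilon:abcd\to dbca, & \zeta:abcd\to dcba,\\
 \eta:abcd\to cdbda, & \theta:abcbd\to bdca,\quad & \kappa:abcbd\to cbdba.
\end{array}
\]
We write $\beta_v$ for the edge of type $\beta$ leaving $v$, and similarly for the other types. Table~\ref{tab:cells} lists the cells we need.

\begin{table}[ht]
\[
\begin{array}{r|l|l}
 &\text{label}&\text{boundary (the last edge returns to the first vertex)}\\\hline
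 1&abcd& abcd\ \alpha\ bcda\ \alpha\ cdab\ \alpha\ dabc\ \alpha\\
 2&abcdc& abcd\ \gamma\ bcdca\ \delta\ dcab\ \beta\\
 3&abcdbc& abcd\ \varepsilon\ dbca\ \varepsilon\\
 4&abcdcb& abcd\ \zeta\ dcba\ \zeta\\
 5&abcdbd& abcd\ \eta\ cdbda\ \theta\ dabc\ \alpha\\
 6&abcbdb& abcbd\ \kappa\ cbdba\ \kappa\ dbabc\ \kappa\\\hline
 7&abcdabdc& abcd\ \alpha\ bcda\ \alpha\ cdab\ \beta\ abdc\ \alpha\ bdca\ \alpha\ dcab\ \beta\\
 8&abcdbadc& abcd\ \beta\ cdba\ \beta\ badc\ \beta\ dcab\ \beta\\
 9&abcdbcad& abcd\ \varepsilon\ dbca\ \alpha\ bcad\ \gamma\ cadab\ \delta\ dabc\ \alpha\\
 10&abcdadcb& abcd\ \alpha\ bcda\ \zeta\ adcb\ \alpha\ dcba\ \zeta\\
 11&abcdcadb& abcd\ \gamma\ bcdca\ \theta\ cadb\ \eta\ dbabc\ \delta\\\hline
 12&abcdbacbd& abcd\ \beta\ cdba\ \alpha\ dbac\ \beta\ acbd\ \alpha\ cbda\ \beta\ dabc\ \alpha\\
 13&abcdcbadc& abcd\ \zeta\ dcba\ \alpha\ cbad\ \alpha\ badc\ \beta\ dcab\ \beta\\
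 14&abcdcadbc& abcd\ \gamma\ bcdca\ \theta\ cadb\ \alpha\ adbc\ \alpha\ dbca\ \varepsilon\\
 15&abcdbdadc& abcd\ \eta\ cdbda\ \kappa\ bdadc\ \theta\ dcab\ \beta
\end{array}
\]
\caption{Cells for $k=4$, up to renaming.}\label{tab:cells}
\end{table}

Let $\ell=8$. The core has exactly the edges listed above. A shortest label of a core cell has no cyclic substring $ss$ or $stst$. If some symbol occurs in it once, its length is at most $6$ by Lemma~\ref{lem:cells}(b), and we get rows 1--6. Otherwise each symbol occurs twice, and the label is a pairing of eight points on a circle in which no two neighbours are paired. By inclusion--exclusion there are $105-120+60-16+2=31$ such pairings. The rotations of rows 7--11 account for $4,2,8,4,8$ of them. The other five come from $ababcdcd$, which is not a shortest label, and $abcdabcd$, which repeats row 1. So rows 1--11 give all relations of the core.

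Contract the six discs of row 1 and all edges of type $\gamma$. Six vertices remain, the cyclic orders $(abcd)$. There is exactly one $\beta$-edge from each of them to each other one except its reverse. We use the other rows in turn.
\begin{itemize}[leftmargin=0.6cm]
\item Row 7 makes opposite $\beta$-edges inverse. This leaves the graph of an octahedron.
\item Row 8 fills the three equators of the octahedron. They share no edges, so the group so far is free.
\item Rows 2 and 9 equate each $\delta$-edge and each $\varepsilon$-edge with the edge of the octahedron having the same ends. Row 3 is then redundant.
\item Rows 4 and 10 say that $\zeta_{abcd}=\zeta_{bcda}=\zeta_{dcba}^{-1}$. They leave three diagonals and no further relation.
\item Row 5 eliminates the $\eta$-edges, and row 11 becomes $\theta_{dbabc}=\delta_{dbabc}\,\theta_{bcdca}$. The renaming $abcd\mapsto cdba$ has order four and takes $bcdca$ to $dbabc$. So these relations form six cycles of length four. Each cycle eliminates three $\theta$-edges and leaves the relation that a product of four $\delta$-edges is trivial. For the cycle displayed, this product runs around the equator through $(abcd),(cdba),(badc),(dcab)$. So the relation follows from row 8.
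\item Each $\kappa$-edge lies on just one cell, of row 6, and these cells collapse.
\end{itemize}
The fundamental group of the core is therefore free, and so is $G(4,8)$.

Let $\ell\ge9$. Row 12 fills a face of the octahedron, and its renamings fill all eight faces. Rows 13, 14 and 15 express the diagonals, the $\theta$-edges and the $\kappa$-edges as paths in the octahedron. Hence every loop of edges with $L\le6$ is null-homotopic in the core.

It remains to show that each core edge $e$ with $L(e)\ge7$ lies, once, on a cell whose other edges have smaller $L$. The core is then simply connected, and $G(4,\ell)$ is free. Let $aWa$ be a shortest representative of $e$. If every symbol of $W$ occurs at least twice, take the cell labelled $aW$. Otherwise $W=W_1bW_2$, where $W_1$ and $W_2$ alternate between $c$ and $d$. Since $W$ is shortest and $|W|\ge6$, both have length $2$ or $3$. Take the label $aWab$, of length $L(e)+2\le\ell$. Cyclically consecutive occurrences of $b$, of $c$ and of $d$ in it are at distance at most $6$, so all its edges other than $e$ have $L\le6$.
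\end{proof}

The duplication groups are not always free.

\begin{proposition}\label{prop:torus}
For some $k$ and $\ell$, there is a homomorphism $G(k,\ell)\to\mathbb Z^2$ that maps two commuting elements to a basis.
\end{proposition}
\begin{proof}
Let $\Phi$ be a set of $p\ge2$ symbols. Under duplications of unrestricted length, the strings with content $\Phi$ form $\prod_{i=1}^p(p-i+1)^{2^i}\ge2^{2^{p-1}}$ equivalence classes \cite{green}. For large $p$, there is thus a string $F$ with content $\Phi$ and $|F|\ge p+10$ that is not equivalent to a shorter string for any $\ell$. Let $S$ consist of $\Phi$ and five new \emph{digits} $1,\dots,5$. Put $k=p+5$ and $\ell=5|F|+10$.

Start from the cyclic string $1F2F3F4F5F$. To \emph{open} the digit $j$ by a string $X$ of other digits is to replace $j$ by $jXj$. Let $e(i)$ be the edge running from $i$ once around to $i$. Let $e(i;jX)$ be the same edge with $j$ opened by $X$, where $i$ does not occur in $jX$. Below, $\{s,s'\}=\{1,2\}$, $r\in\{3,4,5\}$, and $X_r$ is either ordering of $\{3,4,5\}\setminus\{r\}$. We use four kinds of cells:
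\[
\begin{array}{c|l|l}
 &\text{digits opened}&\text{long edges, in cyclic order}\\\hline
 \mathrm A& i\text{ by the other four digits}& e(i)\\
 \mathrm B& s\text{ by }s'& e(s),\ e(3;ss'),\ e(4;ss'),\ e(5;ss')\\
 \mathrm C& r\text{ by }X_r& e(1;rX_r),\ e(2;rX_r),\ e(r)\\
 \mathrm D& s\text{ by }s'\text{ and }r\text{ by }X_r& e(s;rX_r),\ e(r;ss')
\end{array}
\]
All other links of these cells, and all their windows, have length at most $\ell-|F|\le\ell-k-5$. Identify an edge $e$ from $v$ to $v'$ with the loop $[\pi v]\,e\,[\pi v']^{-1}$. By Lemma~\ref{lem:cells}(c), only the long edges can be nontrivial. Cells A give $e(i)=1$. Put $g_r=e(r;12)$. Cells C and D give $e(r;21)=g_r^{-1}$, and cells B then give $g_3g_4g_5=1=g_3^{-1}g_4^{-1}g_5^{-1}$. Hence $g_3$ and $g_4$ commute.

Next we compute $L$ for the edges $e(i;jX)$ in the table. The interior of the link is $W=UjXjV$. Here $U$ and $V$ consist of copies of $F$ separated by distinct digits, and each digit of $X$ occurs in exactly one of $U,V$. Let $W'\sim W$. By Lemma~\ref{lem:ends}, $W'=U'MV'$, where $M$ runs from the first $j$ to the last, $U'\sim U$ and $V'\sim V$. Applying the same lemma at the digits of $U$ and $V$ gives $|U'|\ge|U|$ and $|V'|\ge|V|$.

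Suppose a digit $x$ of $X$ is absent from $U$. By Lemma~\ref{lem:ends}, the first $x$ in $W'$ is preceded by a $j$, with only digits between them. Since $V'$ begins with a symbol of $\Phi$, this $x$ lies in $M$. The case where $x$ is absent from $V$ is symmetric. Thus $|W'|\ge|W|$. In the case of equality, $M$ is the only run of several digits in $W'$, so the edge determines $i$, $j$ and $\alp(X)$. In particular, $L(e(r;ss'))=\ell-3$ and $L(e(s;rX_r))=\ell-2$.

Let $\chi_3,\chi_4$ be a basis of $\mathbb Z^2$, and let $\chi_5=-\chi_3-\chi_4$. Assign the weight $\chi_r$ to $e(r;12)$ and $e(2;rX_r)$, the weight $-\chi_r$ to $e(r;21)$ and $e(1;rX_r)$, and zero to all other core edges. The cells B, C and D have total weight zero.

No other core cell contains an edge $[iWi]$ of nonzero weight. Indeed, the cell labelled $iW$ is of kind B or C. Any other core cell through this edge has a shortest label $iWi\tau$ of length at least $\ell-1$. By Lemma~\ref{lem:cells}(b), no symbol occurs in this label only once. There is room for only ten digits, so $\tau$ consists exactly of the digits occurring once in $W$, and the cell is of kind D.

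Each cell outside the core has an edge of its own. So the weights extend to all edges of $K$ with total zero on every cell, and they define a homomorphism to $\mathbb Z^2$. The edges of the paths $[\pi v]$ used above have $L\le\ell-5$, and hence weight zero. Therefore $g_3$ and $g_4$ are mapped to $\chi_3$ and $\chi_4$.
\end{proof}

\section{Confusability in the $(\leql)$-tandem-duplication channel}

\begin{theorem}\label{thm:reduction}
For every $q$ and $\ell$, the confusability problem for $(q,\ell)$ is decidable if and only if $G(k,\ell)$ has solvable word problem for all $k\le\min\{q,\ell\}$.
\end{theorem}
\begin{proof}
If the word problems are solvable, list the descendants of both strings up to the length given by Proposition~\ref{prop:bound} and compare them.

Conversely, fix a permutation $\pi$ of $k$ symbols of $\A_q$. By Proposition~\ref{prop:homotopy}(a), we can fix routes from $\pi$ to $\pi$, with classes in $\G$, that represent the generators of $G(k,\ell)$ and their inverses. A word in the generators then gives a route $w$. If the word is trivial, $w$ is confusable with $\pi$ by the same proposition. If $w$ is confusable with $\pi$, then $[w]$ is null-homotopic and the word is trivial.
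\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $q\le4$, or $\ell\le9$, or $\ell\ge2^q+q$. There is a constant $c$, depending only on $\ell$, such that any two confusable strings $x,y\in\A_q^*$ have a common descendant of length at most $c(|x|+|y|)$. In particular, the confusability problem for $(q,\ell)$ is decidable, and belongs to $\mathrm{NP}$.
\end{theorem}
\begin{proof}
Every $k\le\min\{q,\ell\}$ satisfies one of the conditions of Proposition~\ref{prop:free}; for $\ell\le9$, either $k\le4$ or $\ell<2k$. Proposition~\ref{prop:bound} gives the linear bound. Two sequences of duplications leading to a short common descendant form a certificate of polynomial size.
\end{proof}

\begin{remark}
In the ranges of Theorem~\ref{thm:main}, a code of length $n$ that corrects $2cn$ duplications corrects any number of them, and an optimal zero-error code of any given length can be computed. For $q\le4$, confusability is decidable even when $\ell$ is part of the input. Indeed, the constants in Section~\ref{sec:short} can be computed from $\ell$. For $\ell\ge20$ all the complexes are simply connected, so the function $f$ can be computed from $\ell$ by search, and only finitely many other values of $\ell$ remain.
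\myqed
\end{remark}

\begin{theorem}\label{thm:quadratic}
For some $q$ and $\ell$, there are confusable strings $x_n,y_n\in\A_q^*$ of length $O(n)$ all of whose common descendants have length $\Omega(n^2)$.
\end{theorem}
\begin{proof}
Take $q=k$ and $\ell$ from Proposition~\ref{prop:torus}. Let $R,R'$ be routes, with classes in $\G$, that represent $g_3,g_4$. Put $x_n=R^{n}\circ R'^{\,n}$ and $y_n=R'^{\,n}\circ R^{n}$, where powers refer to composition. These strings are confusable by Proposition~\ref{prop:homotopy}(a).

The edge weights turn the path of a string into a polygonal line in the plane, starting at the origin. Let $I$ be the integral of $\xi_1\,d\xi_2$ along this line, with coordinates $\xi_1,\xi_2$ in the basis $\chi_3,\chi_4$. Then $I(x_n)-I(y_n)=n^2$. A minor duplication does not change $I$. A major one inserts a translate of one of finitely many closed polygons, and changes $I$ by $O(1)$. Reaching a common descendant therefore takes $\Omega(n^2)$ duplications.
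\end{proof}

\section{Conclusion}

The loss of unique roots at $\ell=4$ does not make confusability undecidable. Over the DNA alphabet for every $\ell$, and over every alphabet for $\ell\le9$, two strings that can meet at all can meet after linearly many duplications. For general parameters, the only possible obstacle to decidability is the word problem in the groups $G(k,\ell)$.

It remains open whether this word problem is solvable for $k\ge5$ and $2k\le\ell<2^k+k$. We also do not know whether confusability can be decided in polynomial time throughout the ranges of Theorem~\ref{thm:main}.

\end{document}
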